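\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\mb}{\mathbf}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the filtering formulas for processes with
periodically correlated increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luz and Moklyachuk found the spectral characteristic and the mean square error
of the optimal linear filter for a continuous time process with periodically
correlated increments, observed in uncorrelated noise of the same type.
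We obtain their formulas by completing one square in the space weighted by the
inverse spectral density of the observations. The same step shows that their
operator equation has a unique solution. It is enough that this density be
injective almost everywhere and that the functional, written in terms of
increments, have absolutely summable coefficients. Both conditions follow from
the original hypotheses. The Toeplitz operator in the formulas is unbounded and
is defined here by its quadratic form. One sign in the error formula is corrected.
\end{abstract}

\noindent\textbf{Keywords}: periodically correlated increments, filtering,
mean square error, duality

\medskip
\noindent\textbf{AMS 2010 subject classifications.}
Primary: 60G35, 60G25. Secondary: 60G10, 62M20, 93E11

\section*{Introduction}

Let a signal $\xi(t)$ and a noise $\eta(t)$, $t\in\mathbb R$, be uncorrelated
processes whose increments of order $d$ are periodically correlated. This note
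concerns the best linear estimate of $A\xi=\int_0^\infty a(t)\xi(-t)\,dt$
from the increments of $\zeta=\xi+\eta$ on the half-line $t\le0$.

Linear estimation of stationary sequences and processes goes back to Kolmogorov
\cite{Kol} and Wiener \cite{Wie}. Bode and Shannon \cite{BS} derived the Wiener
filter by whitening the observations. Yaglom \cite{Yag} developed the theory of
processes with stationary increments, and Gladyshev \cite{Gla} that of
periodically correlated processes. For filtering of sequences of these two
kinds, see Luz and Moklyachuk \cite{LM14} and Dubovets'ka and Moklyachuk \cite{DM}.

The present problem was solved by Luz and Moklyachuk \cite[Theorem~2.1]{LM} in
terms of three operators $\mb P,\mb R,\mb Q$. Their proof, the only one we know,
first uses orthogonality to write the spectral characteristic in terms of an
unknown series $C$. It then expands the characteristic in a one-sided Fourier
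series, compares coefficients to get an infinite system
$\mb P\mb c=\mb R\mb b$, and inverts $\mb P$. The invertibility is taken for
granted, and the computation of the error is left to the reader.

Our observation is that $C$ is itself an orthogonal projection, and that
$\mb P\mb c=\mb R\mb b$ is the equation defining that projection. In the
notation introduced below, the filter with transfer function $x$ has error
\[
 \la\mb Q\mb b,\mb b\ra+\|FB-Sx\|_{\cK}^2 ,
\]
and for admissible $x$ the function $Sx$ ranges over the orthogonal complement
of the functions with positive frequencies. Projecting $FB$ onto the latter
gives at once the solvability of the equation, the optimal filter and its error.
The spectral characteristic is never expanded in a series. We therefore need
neither the minimality condition nor a Fourier criterion for a filter to be
causal. Even in finite dimension, the proof of such a criterion in
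\cite[Theorem~3.11]{FK} uses a theorem on matrix functions of the Hardy class
$H^{1/2}$. Our proof uses only elementary Hilbert space geometry and the
uniqueness of Fourier coefficients.

The ingredients have a history. The closest work in method is the duality between
$L^2(w)$ and $L^2(w^{-1})$ of Nakazi \cite{Nak} and Miamee and Pourahmadi
\cite{MP}, extended to finite matrices with integrable inverse by Frank and Klotz
\cite{FK}. Lemma~\ref{dual}(a) is an operator version of
\cite[Lemma~3.1]{FK} and the comment following it. Completing the square, or
equivalently passing through the two-sided filter, is standard in Wiener theory;
see Subba Rao and Yang \cite[Remark~2.1]{SY}. For the definition of unbounded
Toeplitz operators by forms, see Yafaev \cite{Yaf}. No result of these papers
is assumed below.

Three points in the original statement need attention. The improper integral
$A\xi$ is interpreted through increments, as is done formally in \cite{LM}.
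The operator $\mb P$ is unbounded and no domain is given for it there, so we
define it by its form. Finally, the sign of the exponent in the entries of
$\mb Q$ must be reversed (Remark~\ref{sign}).

Section~\ref{s1} introduces the stationary sequences and their spectral spaces.
Section~\ref{s2} states the main theorem and compares the form definition of
$\mb P$ with the matrix one. Section~\ref{s3} treats the case where a canonical
factorization is given. The theorems are proved in the Appendix. The minimax
problems of \cite{LM} are not considered.

\section{Periodically correlated increments and their spectral spaces}\label{s1}

Fix $T>0$ and integers $d,\tau\ge1$, and put $\nabla x(t)=x(t)-x(t-\tau T)$.
All processes are measurable and have locally integrable second moments.

\begin{defn}[cf.\ \cite{LM}]
A process $\xi$ with centred increments $\xi^{(d)}=\nabla^d\xi$ has periodically
correlated $d$th increments if $\E\,\xi^{(d)}(t)\overline{\xi^{(d)}(s)}$ is
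unchanged when $T$ is added to both $t$ and $s$.
\end{defn}

Let $(e_k)_{k\ge1}$ be an orthonormal basis of $L_2[0,T)$, for instance the
trigonometric one. The \emph{generated sequence}
$\vec\xi_j=(\xi_{kj})_{k\ge1}$, where
\[
 \xi_{kj}=\int_0^T\xi^{(d)}(jT-u)\overline{e_k(u)}\,du,\qquad j\in\mathbb Z,
\]
is stationary with values in $\ell_2$. We write $jT-u$, rather than $jT+u$ as in
\cite{LM}, so that the blocks $j\le0$ cover exactly the half-line $t\le0$.
Only Lemma~\ref{repr} depends on this choice.

Let $\xi$ and $\eta$ be two uncorrelated processes of this kind, and let
$\zeta=\xi+\eta$. Put $d\mu=d\lambda/2\pi$ on $[-\pi,\pi)$ and
$\chi(\lambda)=(1-e^{-i\lambda\tau})^d/(i\lambda)^d$. As in \cite{LM}, the
generated sequences are assumed to have spectral densities $f$ and $g$:
\[
 \E\,\xi_{kl}\overline{\xi_{nj}}=\int e^{i(l-j)\lambda}|\chi|^2f_{kn}\,d\mu,
\]
and likewise for $\eta$ and $g$. We absorb the scalar weight by setting
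\[
 F=|\chi|^2f^\top,\qquad G=|\chi|^2g^\top,\qquad S=F+G .
\]
These are non-negative operator functions with integrable trace.

Write $\la x,y\ra=x^\top\overline y$ in $\ell_2$, and let $\delta_k$ be the
coordinate vectors. The spaces $L^1$ and $L^2$ consist of $\ell_2$-valued
functions, and $\widehat X(j)=\int e^{-ij\lambda}X\,d\mu$. A \emph{polynomial} is
a finite sum $x=\sum x_je^{ij\lambda}$ with $x_j\in\ell_2$. For polynomials put
\[
 \xi[x]=\sum_jx_j^\top\vec\xi_j,\qquad
 (x,y)_F=\E\,\xi[x]\overline{\xi[y]}=\int\la Fx,y\ra\,d\mu,
\]
and define $\eta[x]$, $(x,y)_G$ and $\zeta[x]$, $(x,y)_S$ in the same way.

Let $\cH$ be the Hilbert space completion of the polynomials in $\|\cdot\|_S$,
and let $\cH_-$ be the closure of those with frequencies $j\le0$. Since
$F,G\le S$, all three maps and forms extend to $\cH$ by continuity. The closed span
of the observed increments $\zeta_{kj}$, $j\le0$, is $\{\zeta[x]:x\in\cH_-\}$.
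The \emph{spectral characteristic} of $\zeta[x]$ is $h=\chi x$, because the spectral
representation $\vec\zeta_j=\int e^{ij\lambda}\chi\,d\vec Z$ gives
$\zeta[x]=\int h^\top d\vec Z$. A series $\sum x_je^{ij\lambda}$ with
$\sum\|x_j\|<\infty$ converges uniformly, and hence also in $\cH$.

Suppose now that $S(\lambda)$ is injective almost everywhere. Then
$v\mapsto S^{1/2}v$ is injective on $L^2$. It takes values in $L^1$, since
$\|S^{1/2}v\|\le(\tr S)^{1/2}\|v\|$. So its range $\cK\subset L^1$ is a Hilbert
space under
\[
 (X,Y)_\cK=\int\la S^{-1/2}X,S^{-1/2}Y\ra\,d\mu .
\]
This is the meaning of $\int\la S^{-1}X,Y\ra\,d\mu$ when $S^{-1}$ is unbounded.
Put
\[
 \cK_+=\{X\in\cK:\widehat X(j)=0\text{ for all }j\le0\}.
\]

\begin{lem}\label{dual}
Let $S$ be injective almost everywhere.

\textup{(a)} Multiplication by $S$ extends to a unitary map $S:\cH\to\cK$, and
$\cK=S\cH_-\oplus\cK_+$.

\textup{(b)} If $B$ is an absolutely convergent Fourier series, then $FB\in\cK$
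and $(FB,Sx)_\cK=(B,x)_F$ for all $x\in\cH$. The same holds with $G$ in place
of $F$.
\end{lem}

\begin{proof}
For $X\in\cK$ and a polynomial $p$,
\begin{equation}\label{pair}
 (X,Sp)_\cK=\int\la X,p\ra\,d\mu=\sum_j\la\widehat X(j),p_j\ra .
\end{equation}
Taking $X=Sp$ shows that $S$ is an isometry. By \eqref{pair}, a function orthogonal
to its range has all Fourier coefficients zero, so $S$ is onto. By \eqref{pair}
again, $X\perp S\cH_-$ if and only if $X\in\cK_+$.

For (b), the Riesz theorem gives $X\in\cK$ with $(X,Sx)_\cK=(B,x)_F$ for all $x$.
By \eqref{pair}, $X$ and $FB$ have the same Fourier coefficients, so they are equal.
\end{proof}

\begin{rem}\label{pointwise}
The inverse $S^{-1}:\cK\to\cH$ has the expected pointwise meaning. Let $X=Sx$.
At almost every $\lambda$ the form $S^{-1}FS^{-1}$ is dominated by $S^{-1}$, so it
extends to the range of $S^{1/2}$, and
$\|x\|_F^2=\int\la S^{-1}FS^{-1}X,X\ra\,d\mu$. The same is true for $G$.
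If the constant $\delta_k$ belongs to $\cK$, the $k$th coordinate of $x$ is the
integrable function $\la S^{-1/2}X,S^{-1/2}\delta_k\ra$. These statements are
clear for polynomials $x$ and extend by continuity.
\end{rem}

\section{Filtering by a single projection}\label{s2}

We first express $A\xi$ through the generated sequence. Let $a$ be locally square
integrable and zero for $t<0$. The solution of $\nabla^db=a$ that vanishes for
$t<0$ is
\[
 b(t)=\sum_{l\ge0}\binom{l+d-1}{l}a(t-l\tau T).
\]
Let $b_j\in\ell_2$ have coordinates $\int_0^Tb(jT+u)e_k(u)\,du$. The sequence
$\mb b=(b_j)_{j\ge0}$ is denoted by $D^\tau\mb a$ in \cite{LM}. Assume that
\begin{equation}\label{sum}
 \sum_{j\ge0}\|b_j\|<\infty,
\end{equation}
and put $B=\sum_{j\ge0}b_je^{-ij\lambda}\in\cH_-$.

The function $a_N=\nabla^d(b\,\mb 1_{[0,NT)})$ has bounded support and equals $a$
on $[0,NT)$. We understand $A\xi$ as the mean square limit of
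$\int_0^\infty a_N(t)\xi(-t)\,dt$. This gives precise meaning to the formal passage
to increments in \cite{LM}.

\begin{lem}\label{repr}
Under \eqref{sum} this limit exists, and $A\xi=\xi[B]$.
\end{lem}

\begin{proof}
Shift the variable in each term of $\nabla^d$, then use Parseval's identity on
each period:
\[
 \int_0^\infty a_N(t)\xi(-t)\,dt=\int_0^{NT}b(t)\xi^{(d)}(-t)\,dt
 =\sum_{j=0}^{N-1}b_j^\top\vec\xi_{-j}\longrightarrow\xi[B].\qedhere
\]
\end{proof}

As in \cite{LM}, the optimal estimate $\widehat A\xi$ is the element of the closed
span of the observed increments nearest to $A\xi$. Its error is
$\Delta=\E|A\xi-\widehat A\xi|^2$.

The minimality condition of \cite{LM} requires that $S^{-1}$ exist and be
integrable. We read it in the weakest way, entry by entry:
\begin{equation}\label{min}
 \int(S^{-1})_{kk}\,d\mu<\infty,\quad\text{that is,}\quad\delta_k\in\cK,
 \qquad k\ge1 .
\end{equation}
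It cannot hold in operator norm. Indeed
$\int(S^{-1})_{kk}\,d\mu\ge(\int S_{kk}\,d\mu)^{-1}\to\infty$, by the
Cauchy--Schwarz inequality and the integrability of $\tr S$. These integrals are
diagonal entries of $\mb P$ below, which is why $\mb P$ needs a domain.

Let $\cE$ be the space of coefficient sequences $\mb y=(y_j)_{j\ge0}$ of the functions
$Y\sim\sum_{j\ge0}y_je^{i(j+1)\lambda}$ in $\cK_+$, with the norm of $\cK$.
Let $\mb c,\mb y\in\cE$ correspond to $C,Y$, and let $\mb b,\mb b'$ satisfy
\eqref{sum} and correspond to $B,B'$. Define
\begin{equation}\label{forms}
\begin{gathered}
 \la\mb P\mb c,\mb y\ra=(C,Y)_\cK,\qquad
 \la\mb R\mb b,\mb y\ra=(FB,Y)_\cK,\\
 \la\mb Q\mb b,\mb b'\ra=(FB,GB')_\cK .
\end{gathered}
\end{equation}
The equation $\mb P\mb c=\mb R\mb b$ means that the first two expressions agree
for every $\mb y\in\cE$. Under \eqref{min} the coordinate sequences belong to
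$\cE$. Substituting them in \eqref{forms} gives the matrix blocks, for $l,j\ge0$:
\begin{align*}
 (\mb P)_{l,j}&=\int e^{-i\lambda(l-j)}|\chi|^{-2}\big((f+g)^{-1}\big)^\top d\mu,\\
 (\mb R)_{l,j}&=\int e^{-i\lambda(l+1+j)}\big(f(f+g)^{-1}\big)^\top d\mu,\\
 (\mb Q)_{l,j}&=\int e^{i\lambda(l-j)}|\chi|^{2}\big(f(f+g)^{-1}g\big)^\top d\mu .
\end{align*}
These are the matrices of \cite{LM}, apart from the sign in the last exponent.

We can now state the main theorem of \cite{LM}. Its further hypotheses, namely
\eqref{min} and $\sum(j+1)\|b_j\|<\infty$, are not needed.

\begin{thm}\label{main}
Let $\xi$ and $\eta$ be uncorrelated processes with periodically correlated $d$th
increments, whose generated sequences have spectral densities $f$ and $g$. Assume
that \eqref{sum} holds and that $f+g$ is injective almost everywhere. Define
$\mb P,\mb R,\mb Q$ by \eqref{forms}.

Then $\mb P\mb c=\mb R\mb b$ has exactly one solution
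$\mb c=\mb P^{-1}\mb R\mb b$ in $\cE$. With
$C\sim\sum_{j\ge0}c_je^{i(j+1)\lambda}$, the optimal estimate is
$\widehat A\xi=\int h^\top d\vec Z$, where
\begin{equation}\label{h}
 h^\top=\frac{(1-e^{-i\lambda\tau})^d}{(i\lambda)^d}\,B^\top f(f+g)^{-1}
 -\frac{(-i\lambda)^d}{(1-e^{i\lambda\tau})^d}\,C^\top(f+g)^{-1}.
\end{equation}
With $U^\top=|\chi|^2B^\top g+C^\top$ and $V^\top=|\chi|^2B^\top f-C^\top$,
its error is
\begin{align}
 \Delta&=\int|\chi|^{-2}\,U^\top(f+g)^{-1}f(f+g)^{-1}\overline U\,d\mu\notag\\
 &\quad+\int|\chi|^{-2}\,V^\top(f+g)^{-1}g(f+g)^{-1}\overline V\,d\mu\label{err1}\\
 &=\la\mb R\mb b,\mb P^{-1}\mb R\mb b\ra+\la\mb Q\mb b,\mb b\ra.\label{err2}
\end{align}
\end{thm}

The proof is the first item of the Appendix. In the notation of Section~\ref{s1},
$U=GB+C$ and $V=FB-C$. Formula \eqref{h} reads $h=\chi S^{-1}V$, and the two
integrals in \eqref{err1} are $\|S^{-1}U\|_F^2$ and $\|S^{-1}V\|_G^2$;
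see Remark~\ref{pointwise}.

\begin{rem}\label{sign}
In \cite{LM} the entries of $\mb Q$ are printed with $e^{-i\lambda(l-j)}$. To see that
this must be changed, take $F=G$ diagonal with first entry $2+\sin\lambda$, and
$B=(1+ie^{-i\lambda})\delta_1$. Then $\mb R\mb b=0$ and, by symmetry,
$\widehat A\xi=\zeta[B]/2$. Hence
\[
 \Delta=\tfrac12\|B\|_F^2=\int(1+\sin\lambda)(2+\sin\lambda)\,d\mu=\tfrac52 .
\]
The printed sign would give $\int(1-\sin\lambda)(2+\sin\lambda)\,d\mu=\tfrac32$.
\end{rem}

In \cite{LM} the matrix $\mb P$ is tacitly treated as an invertible operator in
$\ell_2$. The next statement shows that nothing is lost by using forms in that case.
It plays no part in the proof of Theorem~\ref{main}. Here $\ell_2$ also denotes the
space of square summable sequences of vectors.

\begin{prop}\label{matrix}
In the setting of Theorem~\ref{main}, suppose that $S^{-1}\delta_k\in L^2$ for all
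$k$, so that the matrix $\mb P$ has square summable rows and columns. Suppose also
that the linear system with this matrix has exactly one solution in $\ell_2$ for
each right-hand side in $\ell_2$. Then $\mb c$ belongs to $\ell_2$ and is the only
solution there of the system, read coordinatewise,
\begin{equation}\label{system}
 \sum_{j\ge0}(\mb P)_{l,j}c_j=\sum_{j\ge0}(\mb R)_{l,j}b_j,\qquad l\ge0 .
\end{equation}
If the right-hand side belongs to $\ell_2$, the first bracket in \eqref{err2} is
the inner product of $\ell_2$.
\end{prop}

This too is proved in the Appendix.

\section{Filtering with a given canonical factorization}\label{s3}

The factorization formulas of \cite[Theorem~3.1]{LM} are derived there from
\eqref{h}, by factoring $\mb P^{-1}$ and rearranging multiple series. They can be
reached directly by the whitening argument of Bode and Shannon \cite{BS}.

Suppose that
\begin{equation}\label{fact}
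 |\chi|^2(f+g)=\Theta\Theta^*,\qquad
 \Theta=\sum_{k\ge0}\theta(k)e^{-ik\lambda},\qquad\Psi\Theta=E_M .
\end{equation}
Here the $\theta(k)$ are $\infty\times M$ matrices, $M\le\infty$, whose entries
are jointly square summable, and $\Psi(\lambda)$ inverts $\Theta(\lambda)$ on its
range. Since $S=\overline\Theta\Theta^\top$, multiplication by $\Theta^\top$ extends
to an isometry of $\cH$ into $L^2(\mathbb C^M)$. The factorization is
\emph{canonical} when the observations and the innovations have the same past. This
means that $\Theta^\top$ maps $\cH_-$ onto the subspace $L^2_-$ of functions with
frequencies $j\le0$. Multiplication by $\Psi^\top$ is understood as the inverse map
$L^2_-\to\cH_-$.

\begin{thm}\label{second}
Assume \eqref{sum} and a canonical factorization \eqref{fact}. Then the functions
$\overline\Psi FB$ and $\overline\Psi GB$ are square integrable. If $u^f_m$ and
$u^g_m$ are their coefficients at $e^{-im\lambda}$, then
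\begin{gather*}
 h=\chi\Psi^\top\sum_{m\ge0}u^f_me^{-im\lambda}
  =\chi\Big(B-\Psi^\top\sum_{m\ge0}u^g_me^{-im\lambda}\Big),\\
 \Delta=\|B\|_F^2-\sum_{m\ge0}\|u^f_m\|^2=\|B\|_G^2-\sum_{m\ge0}\|u^g_m\|^2 .
\end{gather*}
\end{thm}

The proof is the last item of the Appendix.

\begin{rem}
To recover the notation of \cite{LM}, let $|\chi|^2f=\Phi\Phi^*$ with
$\Phi=\sum_{k\ge0}\phi(k)e^{-ik\lambda}$. The coefficients of $\Phi^\top B$ are
$(\widetilde\Phi\mb b)_l=\sum_{j=0}^l\phi^\top(l-j)b_j$. Hence
$\|B\|_F=\|\widetilde\Phi\mb b\|$, and the coefficient of
$FB=\overline\Phi\Phi^\top B$ at $e^{-im\lambda}$, $m\ge0$, is
$c^f(m)=(\widetilde\Phi^*\widetilde\Phi\mb b)_m$. If
$\Psi=\sum_{j\ge0}\psi(j)e^{-ij\lambda}$, termwise multiplication gives the
expression $u^f_m=\sum_{j\ge0}\overline\psi(j)c^f(j+m)$ used in \cite{LM}.
Parseval's identity justifies this last step when $FB$ and the rows of $\Psi$ are
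square integrable; we do not assert that this series converges otherwise.
The same applies to $g$.
\end{rem}

\section*{Appendix}

\noindent\textbf{\emph{Proof of Theorem~\ref{main}.}}
By \eqref{forms}, the equation $\mb P\mb c=\mb R\mb b$ says that $C\in\cK_+$ and
$FB-C\perp\cK_+$. So it has exactly one solution: $C$ is the orthogonal projection
of $FB$ onto the closed subspace $\cK_+$.

For $x\in\cH$, Lemma~\ref{repr} gives $A\xi-\zeta[x]=\xi[B-x]-\eta[x]$, and the two
terms are uncorrelated. Using Lemma~\ref{dual} and $SB=FB+GB$, we get
\begin{align*}
 \E|A\xi-\zeta[x]|^2&=\|B-x\|_F^2+\|x\|_G^2\\
 &=(FB,SB)_\cK-2\operatorname{Re}(FB,Sx)_\cK+\|Sx\|_\cK^2\\
 &=(FB,GB)_\cK+\|FB-Sx\|_\cK^2 .
\end{align*}
As $x$ ranges over $\cH_-$, the function $Sx$ ranges over $\cK_+^\perp$. The minimum
is therefore attained exactly at $Sx=FB-C=V$, which is \eqref{h}. For this $x$ we
have $S(B-x)=U$, so the first line of the display is \eqref{err1}. The last line is
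\eqref{err2}, because $\|C\|_\cK^2=(FB,C)_\cK=\la\mb R\mb b,\mb c\ra$.\qed

\bigskip
\noindent\textbf{\emph{Proof of Proposition~\ref{matrix}.}}
Let $P$ denote multiplication by the matrix, on the domain
$\{\mb x\in\ell_2:P\mb x\in\ell_2\}$. It is closed, since the rows are square
summable, and it is bijective onto $\ell_2$. Hence $\kappa=\|P^{-1}\|<\infty$.
Call $\mb x$ finite if it has finitely many non-zero scalar entries; then
$\mb x\in\cE$. For finite $\mb x$ and $\mb y\in\cE\cap\ell_2$, Parseval's identity gives
\begin{equation}\label{pars}
 (X,Y)_\cK=(P\mb x,\mb y)_{\ell_2},
\end{equation}
and therefore
\[
 |(P\mb x,\mb y)_{\ell_2}|^2\le\|X\|_\cK^2\|Y\|_\cK^2
 \le\kappa\|P\mb x\|^2\|Y\|_\cK^2 .
\]
These vectors $P\mb x$ are dense in $\ell_2$, because the matrix is Hermitian and
injective. Thus $\|Y\|_{L^2}^2\le\kappa\|Y\|_\cK^2$ for $Y\in\cK_+\cap L^2$.

Now let $Y\in\cK_+$ be arbitrary. A bounded positive function with integrable
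logarithm is the modulus of a function in $H^\infty$ \cite[Theorem~17.16]{Rud}. Choose
a scalar $\varphi_n\in H^\infty$ with $|\varphi_n|=(1+\|Y(\lambda)\|/n)^{-1}$. Then
$\varphi_nY$ is bounded and lies in $\cK_+$, so
$\|\varphi_nY\|_{L^2}^2\le\kappa\|Y\|_\cK^2$. By monotone convergence the same bound
holds for $Y$. So $\cE$ embeds continuously in $\ell_2$.

In particular $\mb c\in\ell_2$. Testing $\mb P\mb c=\mb R\mb b$ on coordinate
sequences gives \eqref{system}. On the left we use \eqref{pars}. On the right we may
expand $B$, since $\|FB\|_\cK\le\|B\|_S$ by Lemma~\ref{dual}(b). Uniqueness holds by
assumption. Finally, \eqref{pars} and injectivity show that finite sequences are dense
in $\cE$. If $\mb R\mb b\in\ell_2$, the equality
$(FB,Y)_\cK=(\mb R\mb b,\mb y)_{\ell_2}$ therefore extends from finite $\mb y$ to
$\mb y=\mb c$.\qed

\bigskip
\noindent\textbf{\emph{Proof of Theorem~\ref{second}.}}
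By the Riesz theorem there is $r\in\cH$ with $(r,x)_S=(B,x)_F$ for all $x\in\cH$.
Then $A\xi-\zeta[r]$ is orthogonal to every $\zeta[x]$. Hence
$\widehat A\xi=\zeta[x^0]$, where $x^0$ is the projection of $r$ onto $\cH_-$, and
$\Delta=\|B\|_F^2-\|x^0\|_S^2$.

Put $u=\Theta^\top r\in L^2(\mathbb C^M)$. For every polynomial $p$,
\[
 \int\la\overline\Theta u,p\ra\,d\mu=(r,p)_S=\int\la FB,p\ra\,d\mu .
\]
So $\overline\Theta u=FB$ and $u=\overline\Psi FB$. The isometry $\Theta^\top$ carries
$x^0$ to the projection of $u$ onto $L^2_-$, which is
$\sum_{m\ge0}u^f_me^{-im\lambda}$. This proves the two formulas with $f$. For those
with $g$, apply the same argument to $\eta[B]$, and note that
$A\xi=\zeta[B]-\eta[B]$, where $\zeta[B]$ is observed.\qed

\begin{thebibliography}{99}

\bibitem{BS} H.~W. Bode and C.~E. Shannon,
\emph{A simplified derivation of linear least square smoothing and prediction theory},
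Proc. IRE 38 (1950), 417--425.

\bibitem{DM} I.~I. Dubovets'ka and M.~P. Moklyachuk,
\emph{Filtration of linear functionals of periodically correlated sequences},
Theory Probab. Math. Statist. 86 (2013), 51--64.

\bibitem{FK} M. Frank and L. Klotz,
\emph{A duality method in prediction theory of multivariate stationary sequences},
arXiv:math/0106056, 2001.

\bibitem{Gla} E.~G. Gladyshev,
\emph{Periodically and almost-periodically correlated random processes with continuous
time parameter}, Theory Probab. Appl. 8 (1963), 173--177.

\bibitem{Kol} A.~N. Kolmogorov,
\emph{Stationary sequences in Hilbert space},
Bull. Moscow State Univ. Math. 2 (1941), no.~6, 1--40.

\bibitem{LM14} M.~M. Luz and M.~P. Moklyachuk,
\emph{Minimax-robust filtering problem for stochastic sequences with stationary
increments}, Theory Probab. Math. Statist. 89 (2014), 127--142.

\bibitem{LM} M. Luz and M. Moklyachuk,
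\emph{On filtering problem for stochastic processes with periodically correlated
increments}, arXiv:2402.06396, 2024.

\bibitem{MP} A.~G. Miamee and M. Pourahmadi,
\emph{Best approximations in $L^p(d\mu)$ and prediction problems of Szeg\H{o},
Kolmogorov, Yaglom and Nakazi}, J. London Math. Soc. 38 (1988), 133--145.

\bibitem{Nak} T. Nakazi,
\emph{Two problems in prediction theory}, Studia Math. 78 (1984), 7--14.

\bibitem{Rud} W. Rudin,
\emph{Real and complex analysis}, 3rd ed., McGraw-Hill, New York, 1987.

\bibitem{SY} S. Subba Rao and J. Yang,
\emph{A prediction perspective on the Wiener--Hopf equations for time series},
arXiv:2107.04994, 2021.

\bibitem{Wie} N. Wiener,
\emph{Extrapolation, interpolation, and smoothing of stationary time series},
Wiley, New York, 1949.

\bibitem{Yaf} D.~R. Yafaev,
\emph{On semibounded Toeplitz operators}, J. Operator Theory 77 (2017), 205--216.

\bibitem{Yag} A.~M. Yaglom,
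\emph{Correlation theory of processes with random stationary $n$th increments},
Mat. Sb. 37 (1955), 141--196.

\end{thebibliography}

\end{document}
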